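\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\proj}{\mathrm{Proj}}
\newcommand{\clip}{\mathrm{clip}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of Convergence for\\ Performative Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Mandal, Triantafyllou and Radanovic~\cite{MTR23} states that repeated retraining with enough quadratic regularization converges linearly to a performatively stable occupancy measure. We give a proof of under a page that uses only the Bellman equation and the optimality condition of a Euclidean projection. The statement needs one correction: as printed it is false, because retraining can cycle on two states under every amount of regularization. We prove it, with the original constants, whenever the transition sensitivity is at most $(1-\gamma)^2/(4\gamma\sqrt S)$, where $S$ is the number of states and $\gamma$ the discount factor. We then show that it fails at sensitivity $72(1-\gamma)^2/(\gamma^2\sqrt S)$ for every $S\ge3$. For $\gamma\ge1/2$, the added hypothesis is therefore necessary up to an absolute constant. The proof also requires much less regularization than the original statement.
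\end{abstract}

\section{Introduction}

In performative reinforcement learning, the rewards and transitions of a Markov decision process (MDP) react to the deployed policy. A learner who retrains in the new environment provokes a new reaction, and one would like to know when this loop settles. Mandal, Triantafyllou and Radanovic~\cite{MTR23} introduced the model. Their Theorem~1 asserts that the loop settles at a linear rate if the reaction is Lipschitz and the objective is regularized strongly enough.

The difficulty is that a change in the transitions moves the learner's feasible set. The proof in \cite{MTR23} passes to the dual problem and uses five lemmas to control its curvature, its smoothness, the size of its solution and the way back to the primal. We show that the Bellman equation can replace all of this.

\textbf{Our Contributions}: We simplify the proof and locate the range in which the theorem holds.
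\begin{itemize}
\item We derive linear convergence from one elementary lemma (Theorem~\ref{thm:main}). This gives the conclusion of \cite[Theorem 1]{MTR23}, with its constants, under an upper bound on the transition sensitivity $\epsilon_p$. With reward sensitivity $\epsilon_r$, the required regularization drops from order $S^{3/2}(\epsilon_r+S\epsilon_p)/(1-\gamma)^4$ to order $\epsilon_r+\sqrt S\epsilon_p/(1-\gamma)$.
\item The printed theorem has no upper bound on $\epsilon_p$, and we show that it is false without one. For $S\ge3$, our bound cannot be relaxed by a factor of $288/\gamma$ (Theorem~\ref{thm:lower}).
\end{itemize}

\textbf{Our Techniques}: A retraining step projects a vector $y$ onto the set of occupancy measures. We need to know how the projection $d$ moves with the transitions.
\begin{itemize}
\item The point $d$ is optimal in the ordinary, unregularized MDP whose reward is the residual $y-d$. The Bellman equation of this MDP accounts for all the constraints, including $d\ge0$.
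\item We add the optimality inequalities of two such MDPs, as one does to show that a projection onto a fixed set is nonexpansive. One extra term appears. It involves the difference of the two value functions, which the Bellman equation also controls.
\end{itemize}

\textbf{Related Work:} The closest analysis after \cite{MTR23} is that of Mandal and Radanovic~\cite{MR25} for linear MDPs. They track a linear combination of optimal dual solutions, bound a dual solution and a pseudoinverse, and solve a two-step recurrence. Their Theorem~1 already assumes a bound on the transition sensitivity that does not involve the regularization. In their tabular instantiation it has order $(1-\gamma)^2/(\gamma S)$. The gradient ascent theorem in \cite{MTR23} also has a hypothesis of this kind. So the form of our added hypothesis is not new, although we know of no earlier counterexample to \cite[Theorem 1]{MTR23}. Rank et al.~\cite{RTMR24} build on the estimates of \cite{MTR23} to treat environments that shift gradually.

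\textbf{Decision-Dependent Optimization}: For a fixed feasible set, Perdomo et al.~\cite{PZMH20} prove that retraining contracts by comparing the optimality conditions of two problems, and we follow that outline. Wang et al.~\cite{WLP23} let the right-hand side of linear constraints depend on the decision. They find that the sensitivity of the constraints must be small on its own, and show by a scalar example that this is necessary. Their constraint matrix is fixed, while ours moves.

\textbf{Other related work:} Treating the gradient of a concave objective as a reward is a standard device for convex MDPs~\cite{HKSV19,ZODS21}. Our comparison of value functions is the usual argument for the simulation lemma~\cite{KS02}. Mandal~\cite{Man26} studies stability of mixtures of policies without Lipschitz assumptions. His separating instance, like two of our examples, uses a pair of kernels that exchange the roles of two actions.

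\section{Model}

There are $S$ states, $A$ actions, a starting distribution $\rho$ and a discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. A reward is a vector in $\R^{SA}$, and a transition kernel is a row-stochastic $SA\times S$ matrix. For matrices as well as vectors, $\norm{\cdot}_2$ is the Euclidean norm of the entries.

\textbf{Occupancy Measures and Values}: For $V\in\R^S$ let $(EV)(s,a)=V(s)$. The discounted occupancy measures of the kernel $P$ form the nonempty polytope
\[
\calC(P)=\{d\in\R^{SA}: d\ge0,\ (E-\gamma P)^\top d=\rho\}.
\]
Summing the constraints gives $\norm d_2\le\norm d_1=H$. We use one textbook fact about MDPs \cite[Sections 6.2 and 6.9]{Put94}. For every reward $g$ and kernel $P$, the Bellman equation
\begin{equation}\label{eq:bellman}
V(s)=\max_a\,(g+\gamma PV)(s,a)\qquad\forall s
\end{equation}
has a unique solution, the \emph{optimal value function} of $(g,P)$, and
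\begin{equation}\label{eq:value}
\norm V_\infty\le H\norm g_\infty,\qquad \max_{d\in\calC(P)}\ip gd=\ip V\rho .
\end{equation}

\textbf{Response of the Environment}: The learner deploys $d$ through the policy $\pi^d(a|s)\propto d(s,a)$, and the environment answers with a reward $r_d$ and a kernel $P_d$. Here $d$ ranges over a closed set $\calD\subseteq\{d\ge0:\norm d_1=H\}$ that contains every occupancy measure that can arise, that is, $\calC(P_d)\subseteq\calD$ for all $d\in\calD$. Rewards lie in $[-1,1]$, a normalization that \cite{MTR23} uses in its Lemmas 3 and 4.\footnote{Numbers of statements in \cite{MTR23} refer to the arXiv version.}

\begin{assumption}[\cite{MTR23}]\label{asn}
For all $d,d'\in\calD$,
\[
\norm{r_d-r_{d'}}_2\le\epsilon_r\norm{d-d'}_2,\qquad \norm{P_d-P_{d'}}_2\le\epsilon_p\norm{d-d'}_2 .
\]
\end{assumption}

In \cite{MTR23} the environment depends on $d$ only through $\pi^d$. Our convergence proof does not need this restriction, and all our counterexamples obey it.

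\section{Convergence of Repeated Retraining}

Fix $\lambda>0$ and $d_0\in\calD$. Repeated retraining is the iteration $d_{t+1}=T(d_t)$, where
\begin{equation}\label{eq:T}
T(d)=\argmax_{x\in\calC(P_d)}\Big\{\ip{r_d}x-\frac\lambda2\norm x_2^2\Big\}=\proj_{\calC(P_d)}(r_d/\lambda).
\end{equation}
Here $\proj$ is Euclidean projection, and the second equality follows by completing the square. A fixed point $d_S$ of $T$ is called \emph{performatively stable}. Let
\[
\mu=\frac{12S^{3/2}(2\epsilon_r+5S\epsilon_p)}{\lambda(1-\gamma)^4}.
\]
Theorem~1 of \cite{MTR23} asserts that Assumption~\ref{asn} and $\mu<1$ imply, for every $\delta>0$,
\begin{equation}\label{eq:claim}
\norm{d_t-d_S}_2\le\delta\qquad\forall t\ge\frac2{1-\mu}\ln\frac2{\delta(1-\gamma)} .
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asn}, let
\[
q=\frac{\epsilon_r+\gamma\sqrt SH\epsilon_p}{\lambda}+2\gamma\sqrt SH^2\epsilon_p .
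\]
\begin{enumerate}
\item[(a)] If $q<1$, there is a unique stable point $d_S$, and $\norm{d_t-d_S}_2\le2Hq^t$ for all $t\ge0$.
\item[(b)] In particular, \eqref{eq:claim} holds whenever $\mu<1$ and
\begin{equation}\label{eq:small}
\epsilon_p\le\frac{(1-\gamma)^2}{4\gamma\sqrt S}.
\end{equation}
\end{enumerate}
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. It shows that $T$ is $q$-Lipschitz.

Three consequences are worth noting. First, \eqref{eq:small} follows from $\mu<1$ when $\lambda\le15S^2H^2$, because then $60S^{5/2}H^4\epsilon_p<15S^2H^2$. In that range, and for every $\lambda$ when $\epsilon_p=0$, the original theorem holds with no added hypothesis. Second, under \eqref{eq:small} any $\lambda\ge4(\epsilon_r+\gamma\sqrt SH\epsilon_p)$ gives $q\le3/4$. Third, the projected gradient ascent of \cite[Theorem 2]{MTR23} has step size $1/\lambda$ and so coincides with \eqref{eq:T}. Part (a) therefore applies to it too.

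\subsection{Necessity of a Bound on the Transition Sensitivity}

The last term of $q$ does not decrease with $\lambda$. Some such term must be present: when the rewards vanish, $T(d)$ is the point of least norm in $\calC(P_d)$, and $\lambda$ has no effect on the iteration. Below, $\clip_I(x)$ is the point of the interval $I$ nearest to $x$.

\textbf{Example}: Take two actions, a starting state $o$, an absorbing state $z$, zero rewards and $\gamma=1/2$. At $o$, action $a$ stays with probability $p_a$ and otherwise moves to $z$. The environment answers the policy $\pi$ with
\[
p_1=\clip_{[0,1]}\big(7\pi(1|o)-3\big),\qquad p_2=1-p_1 .
\]
Write $x_a=d(o,a)$ and let $\calD=\{d\ge0:\norm d_1=2,\ x_1+x_2\ge1\}$. This convex set contains the occupancy measures of all kernels. On it, the gradient of $\pi^d(1|o)=x_1/(x_1+x_2)$ has norm at most $1$. Four entries of the kernel vary, each by the same amount as $p_1$. Hence Assumption~\ref{asn} holds with $\epsilon_r=0$ and $\epsilon_p=14$.

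If $(p_1,p_2)=(1,0)$, the constraints say that $x_1+2x_2=2$ and that $z$ has mass $x_2$. The learner splits that mass evenly and minimizes $x_1^2+\frac32x_2^2$. The solution is $(x_1,x_2)=(\frac6{11},\frac8{11})$, so $\pi(1|o)=\frac37$, and the environment answers with $(p_1,p_2)=(0,1)$. By symmetry the next solution is $(\frac8{11},\frac6{11})$, so $\pi(1|o)=\frac47$, and the environment returns to $(1,0)$. The iterates cycle for every $\lambda$, although $\mu<1$ for large $\lambda$. This contradicts \eqref{eq:claim}.

With more states, the same mechanism nearly matches \eqref{eq:small}.

\begin{theorem}\label{thm:lower}
Let $S\ge3$, $\gamma\in(0,1)$ and $\epsilon_p\ge72(1-\gamma)^2/(\gamma^2\sqrt S)$. There is an instance with $S$ states, two actions and zero rewards that satisfies Assumption~\ref{asn} and whose iterates alternate between two distinct points for every $\lambda>0$.
\end{theorem}

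The domain $\calD$ is left implicit in \cite{MTR23}, and one might take it to be the whole simplex $\{d\ge0:\norm d_1=H\}$. If the environment may then depend on $d$ itself, our counterexamples extend with the same constants: compose them with the projection onto their convex domains.

If the environment must depend on $\pi^d$ alone on the whole simplex, then the kernel cannot react at all. This is clear for $S=1$. For $S\ge2$, two policies that differ at a single state are induced by arbitrarily close vectors with little mass at that state, so they have the same kernel. Changing one state at a time shows that $P_d$ is constant. Under this degenerate reading the printed theorem is true, and it follows from Theorem~\ref{thm:main} with $\epsilon_p=0$.

\subsection{Comparison with the Dual Argument}

Lemma~4 of \cite{MTR23} bounds the optimal dual solution by $3SH^2$ for every $\lambda$. With one state, one action and zero reward, however, that solution is $-\lambda H^2$. The proof of the lemma absorbs a constant into $S^2A^2/\lambda^2$, which tacitly requires $\lambda=O(SA)$. This suggests assuming $\lambda\le SA$ in place of \eqref{eq:small}. But the dual in \cite{MTR23} also omits the constraint $d\ge0$, and that assumption does not rescue the statement.

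\begin{proposition}\label{prop:cap}
For every sufficiently large $A$ there is an instance with $S=3$, $\gamma=1/2$ and $\lambda=A$ that satisfies Assumption~\ref{asn} with $\mu<1$ and whose iterates do not converge.
\end{proposition}

\section{Conclusion}

Convergence of repeated retraining follows from a Lipschitz bound for projections onto occupancy polytopes, and that bound follows from the Bellman equation. Regularization can offset any sensitivity of the rewards, but only a limited sensitivity of the transitions. For $\gamma\ge1/2$ the limit has order $(1-\gamma)^2/\sqrt S$. We have not determined what happens between the thresholds of Theorems~\ref{thm:main} and~\ref{thm:lower}. It would also be useful to revisit the finite-sample guarantees that rest on the original contraction estimate, with Lemma~\ref{lem:proj} in its place.

\appendix
\section{Missing Proofs}

\subsection{Proof of Convergence of Repeated Retraining (Theorem~\ref{thm:main})}\label{app:main}

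\begin{proof}
Apply Lemma~\ref{lem:proj} below to $(y,P)=(r_d/\lambda,P_d)$ and $(y',P')=(r_{d'}/\lambda,P_{d'})$. Since $\norm y_\infty\le1/\lambda$, Assumption~\ref{asn} gives $\norm{T(d)-T(d')}_2\le q\norm{d-d'}_2$. The set $\calD$ is closed, has diameter at most $2H$, and is mapped into itself by $T$. Banach's fixed point theorem gives (a).

For (b), the first term of $q$ is at most $\mu/24$, and the second is at most $1/2$ by \eqref{eq:small}. Hence $q\le(1+\mu)/2\le\exp(-(1-\mu)/2)<1$, and $2Hq^t\le\delta$ for every $t$ in \eqref{eq:claim}.
\end{proof}

\begin{lemma}\label{lem:proj}
For any kernels $P,P'$ and vectors $y,y'\in\R^{SA}$, the projections $d=\proj_{\calC(P)}(y)$ and $d'=\proj_{\calC(P')}(y')$ satisfy
\[
\norm{d-d'}_2\le\norm{y-y'}_2+\gamma\sqrt SH\big(\norm y_\infty+2H\big)\norm{P-P'}_2 .
\]
\end{lemma}

\begin{proof}
Let $g=y-d$ and $g'=y'-d'$. Let $V$ and $V'$ be the optimal value functions of $(g,P)$ and $(g',P')$, and put
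\[
u=d-d',\qquad \Delta=\gamma(P-P'),\qquad e=g-g'+\Delta V .
\]

\emph{Step 1: compare the values.} We have $(g+\gamma PV)-(g'+\gamma P'V')=e+\gamma P'(V-V')$. So \eqref{eq:bellman} gives $\norm{V-V'}_\infty\le\norm e_\infty+\gamma\norm{V-V'}_\infty$, and therefore
\begin{equation}\label{eq:step1}
\norm{V-V'}_2\le\sqrt SH\norm e_2 .
\end{equation}

\emph{Step 2: add the optimality conditions.} As $d$ is the projection of $y$, we have $\ip g{x-d}\le0$ for all $x\in\calC(P)$. Thus $\ip gd=\ip V\rho$ by \eqref{eq:value}. Since $g\le(E-\gamma P)V$ by \eqref{eq:bellman}, and $d'\in\calC(P')$,
\[
\ip g{d'}\le\ip{(E-\gamma P')V-\Delta V}{d'}=\ip V\rho-\ip{\Delta V}{d'} .
\]
Hence $\ip gu\ge\ip{\Delta V}{d'}$. Exchanging the two problems gives $-\ip{g'}u\ge-\ip{\Delta V'}d$. Sum these two inequalities and add $\ip{\Delta V}u$ to both sides. With \eqref{eq:step1} and $\norm d_2\le H$, this yields
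\[
\ip eu\ge\ip{\Delta(V-V')}d\ge-b\norm e_2,\qquad\text{where } b=\sqrt SH^2\norm\Delta_2 .
\]

\emph{Step 3: complete the square.} It follows that
\[
\norm{u+e}_2^2\ge\norm u_2^2-2b\norm e_2+\norm e_2^2\ge\norm u_2^2-b^2 .
\]
Since $u+e=y-y'+\Delta V$, we obtain $\norm u_2\le\norm{y-y'}_2+\norm\Delta_2\norm V_2+b$. Finally, \eqref{eq:value} gives $\norm V_2\le\sqrt SH\norm g_\infty\le\sqrt SH(\norm y_\infty+H)$.
\end{proof}

\subsection{Proof of the Lower Bound (Theorem~\ref{thm:lower})}

\begin{proof}
Let $k=\lfloor(S-1)/2\rfloor\ge S/4$. The states are a starting state $o$, a set $U$ of $k$ states that return to $o$, and a set $Z$ of $k$ absorbing states. If $S$ is even, add one unreachable absorbing state. At $o$, action $a$ moves to a uniform state of $Z$ with probability $p_a\in[0,1-\gamma]$, and to a uniform state of $U$ otherwise. Rewards are zero. Write
\[
x_a=d(o,a),\qquad \theta(d)=\frac{x_2-x_1}{x_1+x_2}=\pi^d(2|o)-\pi^d(1|o).
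\]

\emph{The learner's step.} Suppose $(p_1,p_2)=(0,1-\gamma)$. Then $U$ has mass $\gamma(x_1+\gamma x_2)$ and $Z$ has mass $\gamma x_2$. The constraint at $o$ is $x_1+x_2=1+\gamma^2(x_1+\gamma x_2)$, that is,
\[
c_1x_1+c_2x_2=H,\qquad c_1=1+\gamma,\quad c_2=1+\gamma+\gamma^2 .
\]
The point of least norm spreads the mass of each of $U$ and $Z$ evenly over its $2k$ state-action pairs. So it minimizes
\[
x_1^2+x_2^2+\kappa\big((x_1+\gamma x_2)^2+x_2^2\big),\qquad\kappa=\frac{\gamma^2}{2k}\le\frac12 .
\]
At $(c_1+\kappa,c_2+\kappa)$, the gradient of this convex quadratic form is $2((1+\kappa)^2+\gamma^2\kappa)\,(c_1,c_2)$, which is normal to the constraint. The minimizer is therefore a positive multiple of that point, and its value of $\theta$ is
\[
\sigma=\frac{\gamma^2}{c_1+c_2+2\kappa}\ge\frac{\gamma^2}6 .
\]
By symmetry, $(p_1,p_2)=(1-\gamma,0)$ leads to $\theta=-\sigma$.

\emph{The environment's step.} Define
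\[
p_1=\frac{1-\gamma}2\Big(1+\clip_{[-1,1]}\big(\theta(d)/\sigma\big)\Big),\qquad p_2=1-\gamma-p_1 .
\]
Then $\theta=\sigma$ produces $(1-\gamma,0)$ and $\theta=-\sigma$ produces $(0,1-\gamma)$. Started at either of the two minimizers, the iterates alternate between them for every $\lambda$.

\emph{Sensitivity.} Since $p_a\le1-\gamma$, every occupancy measure of every such kernel satisfies $x_1+x_2\ge1+\gamma^3(x_1+x_2)$, and so $x_1+x_2\ge H/3$. Take $\calD=\{d\ge0:\norm d_1=H,\ x_1+x_2\ge H/3\}$. On this convex set, $\norm{\nabla\theta}_2\le2/(x_1+x_2)\le6(1-\gamma)$. Changing $p_1$ by $\eta$ changes $4k$ entries of the kernel by $|\eta|/k$ each. Hence $d\mapsto P_d$ has Lipschitz constant at most
\[
\frac2{\sqrt k}\cdot\frac{1-\gamma}{2\sigma}\cdot6(1-\gamma)\le\frac{36(1-\gamma)^2}{\gamma^2\sqrt k}\le\frac{72(1-\gamma)^2}{\gamma^2\sqrt S}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cap}}

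\begin{proof}
Let $A\ge3$. The states are $o$, $v$ and $z$, the process starts at $o$, and both $v$ and $z$ lead to $z$. For a parameter $\theta\in[0,1/A]$, action $1$ at $o$ leads to $v$ with probability $\theta+1/2$, and every other action does so with probability $\theta$. The remaining probability goes to $z$. The only nonzero reward is $r(v,1)=1$. Take $\calD=\{d\ge0:\norm d_1=2,\ \sum_ad(o,a)=1\}$ and write $x=d(o,1)=\pi^d(1|o)$.

Given $x$ and $\theta$, the masses of $v$ and $z$ are $m=\theta/2+x/4$ and $1-m$. If $x\le2/A$, then $1-\lambda m\ge0$, so it is optimal to put all the mass of $v$ on action $1$. The remaining mass at $o$ and the mass at $z$ are split evenly. The best objective value for a given $x$ is concave in $x$, and on $[0,2/A]$ it equals
\[
F(x)=m-\frac A2\Big(x^2+\frac{(1-x)^2}{A-1}+m^2+\frac{(1-m)^2}A\Big).
\]
Its derivative
\[
F'(x)=\frac{2-(A+1)m}4-\frac{A(Ax-1)}{A-1}
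\]
is positive at $1/A$ and negative at $2/A$. The learner therefore chooses the root of $F'$. This root is $x^\star-c\theta$, where $x^\star$ does not depend on $\theta$ and
\[
c=\frac2{1+16A^2/(A^2-1)}\ge\frac1{10}.
\]
Let the environment answer $d$ with $\theta=\clip_{[0,1/A]}\big(1/A+(x-x^\star)/c\big)$. Then $\theta_{t+1}=1/A-\theta_t$. Started at $x=x^\star$, the value of $x$ alternates between $x^\star$ and $x^\star-c/A$.

Exactly $2A$ entries of the kernel vary, each by the same amount as $\theta$. So Assumption~\ref{asn} holds with $\epsilon_r=0$ and $\epsilon_p=10\sqrt{2A}$. As $\lambda=A$, we get $\mu=O(A^{-1/2})$, which is less than $1$ for large $A$.
\end{proof}

\end{document}
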